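# A short NP-hardness proof for a clustering problem related to relaxed structural balance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed correlation clustering (RCC) problem measures how far a signed digraph is from relaxed structural balance when at most $k$ clusters are allowed. Figueiredo and Moura established its NP-hardness by attaching a heavily weighted auxiliary digraph to an instance of correlation clustering. We give a proof of a few lines, which starts from graph coloring and replaces each edge by one positive and one negative arc of unit weight. Bulteau, Froese, Hartung and Niedermeier used this gadget, in matrix form, for a co-clustering problem. A counting version of the argument shows that the RCC problem and its symmetric version are NP-hard for every fixed $k\ge 2$, even with unit weights.

*Keywords:* Structural balance; Signed graph; Graph partition; Graph coloring; NP-hardness.

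## 1. Introduction

Structural balance theory goes back to Heider [12] and was put in graph-theoretic terms by Cartwright and Harary [4]. In the form given by Davis [5], a social group is in balance when it splits into subgroups with only friendly relations inside them and only hostile relations between them. Doreian and Mrvar [7] relaxed this requirement to allow for processes such as mediation. They ask only that the relations inside a subgroup, or from one subgroup to another, agree in sign.

Each notion of balance leads to the problem of finding a partition that violates it as little as possible. The first gives the correlation clustering (CC) problem [1], and the second gives the relaxed correlation clustering (RCC) problem. Figueiredo and Moura [9] formalized the RCC problem, modeled it as an integer program, and established that it is NP-hard [9, Lemma 2.4]. Their reduction is the only one we know that was written for this problem. It uses heavy arcs to dictate the sign expected inside each cluster and between each two clusters, so that the RCC objective imitates the CC objective.

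This paper shows that no sign has to be dictated. If a vertex sends a positive arc to $u$ and a negative arc to $v$, then putting $u$ and $v$ together violates relaxed balance, wherever that vertex is placed. This is precisely the constraint that an edge imposes on a coloring.

Our contribution has two parts. First, we turn this observation into a short proof of NP-hardness whose only external ingredient is the NP-completeness of graph coloring. The gadget itself is due to Bulteau *et al.* [3], who used it for co-clustering under the maximum norm. Second, we compute the exact optimal value of the resulting instances. This extends the result to two clusters and to the symmetric problem proposed in [9].

Section 2 defines the problems, reviews related work and states the theorem. Section 3 contains the whole proof and compares it with earlier reductions. Section 4 presents the extensions, with one proof deferred to Appendix A. Section 5 concludes.

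## 2. Notation and problem definition

We follow the notation of [9]. A *signed digraph* $D=(V,A,s)$ is a loopless digraph in which each arc $a$ has a sign $s(a)\in\{+,-\}$. Each arc also carries a weight $w_a\ge0$.

Consider a partition $P=\{S_1,\dots,S_l\}$ of $V$ into nonempty *clusters*. For $1\le i,j\le l$, the *block* $A[S_i:S_j]$ consists of the arcs with tail in $S_i$ and head in $S_j$; the case $i=j$ is included. The total weights of its positive and negative arcs are written $\Omega^+(S_i,S_j)$ and $\Omega^-(S_i,S_j)$. The *relaxed imbalance* of $P$ is

$$RI(P)=\sum_{1\le i,j\le l}\min\{\Omega^+(S_i,S_j),\,\Omega^-(S_i,S_j)\}.\tag{1}$$

Thus, with unit weights, $RI(P)=0$ exactly when no block contains arcs of both signs.

**Problem 2.1 (RCC problem).** Given a signed digraph $D$ with nonnegative arc weights and an integer $k$ with $1\le k\le|V|$, find a partition $P$ of $V$ into at most $k$ clusters that minimizes $RI(P)$. The minimum is denoted by $\mathrm{RCC}(D,k)$.

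Work on this problem has been mostly computational. It includes a local search heuristic [7], a branch-and-bound procedure [2], integer programming formulations [9, 13] and a metaheuristic [13].

Related hardness results are known for the clustering of matrices. Wulff *et al.* [14] partition the rows and the columns of a binary matrix with missing entries, charge each submatrix for its minority entries, and prove that minimizing this cost is NP-hard. Bulteau *et al.* [3, Theorem 3] reduce 3-coloring to co-clustering under the maximum norm. Eiben *et al.* [8, Theorem 21] reduce 3-coloring to the clustering of incomplete vectors.

A *$k$-coloring* of a simple undirected graph maps its vertices to $\{1,\dots,k\}$. An edge is *monochromatic* if its ends have the same color, and a coloring is *proper* if it has no such edge. For every fixed $k\ge3$, deciding whether a graph has a proper $k$-coloring is NP-complete [10, Problem GT4]. From this fact alone we obtain the following.

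**Theorem 2.2.** *Problem 2.1 is NP-hard. In fact, for every fixed $k\ge3$, it is NP-hard to decide whether $\mathrm{RCC}(D,k)=0$, even when all weights equal one.*

## 3. A reduction from graph coloring

*Proof of Theorem 2.2.* Let $G=(U,E)$ be a graph with numbered vertices. Adding isolated vertices if necessary, we assume $|U|\ge k$. Let $D_G$ be the signed digraph with vertex set $U\cup E$ that has, for each edge $e=\{u,v\}$ with $u<v$,

$$\text{a positive arc }(e,u)\qquad\text{and}\qquad\text{a negative arc }(e,v),$$

both of weight one. It can be built in polynomial time. We show that $\mathrm{RCC}(D_G,k)=0$ if and only if $G$ has a proper $k$-coloring.

Suppose that $P$ has at most $k$ clusters and $RI(P)=0$. The ends of an edge $e$ lie in different clusters, since otherwise the two arcs leaving $e$ would lie in one block with opposite signs. Hence the clusters define a proper $k$-coloring of $G$.

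Conversely, take a proper $k$-coloring of $G$, give each $e\in E$ the color of its smaller end, and let $P$ consist of the nonempty color classes. Every positive arc lies inside a cluster, and every negative arc joins two different clusters. No block contains both signs, so $RI(P)=0$. $\square$

For an illustration, let $G$ be the triangle with edges $a=\{1,2\}$, $b=\{1,3\}$ and $c=\{2,3\}$. The positive arcs of $D_G$ are $(a,1)$, $(b,1)$, $(c,2)$, and the negative arcs are $(a,2)$, $(b,3)$, $(c,3)$. For $k=3$ the proof yields the clusters $\{1,a,b\}$, $\{2,c\}$ and $\{3\}$.

### 3.1. Comparison with earlier reductions

*The reduction of Figueiredo and Moura.* In [9, Appendix A], a CC instance on $n$ vertices is enlarged by $n$ pairs of auxiliary vertices and $\Theta(n^2)$ auxiliary arcs, and $k$ is set to $n$. Each auxiliary arc is heavier than all the original arcs together. The argument needs three facts:

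1. The CC problem is NP-hard.
2. Every optimal partition keeps each auxiliary pair together and puts different pairs in different clusters.
3. The heavy arcs then determine which term attains the minimum in every block of (1).

The first fact rests on a further reduction [1], and the second is asserted in [9] without an argument. The third requires heavy negative arcs in both directions between any two pairs. The HAL version of [9] lists only one direction, so the reverse arcs have to be added.

The proof above needs none of these steps. It uses no large weights and no analysis of the structure of optimal partitions, and each implication is checked on a single edge. Its conclusion is also stronger, since it holds for three clusters, unit weights and target value zero.

*Reductions for matrices.* Bulteau *et al.* [3] form a matrix with one row per edge of $G$. The row has a 0 in the column of the smaller end, a 2 in that of the larger end, and 1 elsewhere. Reading 0, 2 and 1 as a positive arc, a negative arc and no arc gives $D_G$. They also group the rows by the color of the smaller end. Our proof is therefore the signed-digraph form of their argument, with their separate row and column partitions merged into one.

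The problem of Wulff *et al.* [14], with at most $k$ row groups and $k$ column groups, is the RCC problem on a digraph whose arcs run from rows to columns. Hardness results for it can be transferred in this way, but the work then lies in the cited proof. We do not use those results.

## 4. Two clusters and the symmetric version

The construction of Section 3 gives more than Theorem 2.2. Nothing in this section is needed for that theorem.

### 4.1. The optimal value of the construction

The *Symmetric RCC problem* [9, Section 4.1] merges the two blocks between each two clusters. Writing $\Omega^\pm_{ij}$ for $\Omega^\pm(S_i,S_j)$, it replaces the objective of Problem 2.1 by

$$SRI(P)=\sum_i\min\{\Omega^+_{ii},\Omega^-_{ii}\}+\sum_{i<j}\min\{\Omega^+_{ij}+\Omega^+_{ji},\ \Omega^-_{ij}+\Omega^-_{ji}\}.\tag{2}$$

We denote its optimal value by $\mathrm{SRCC}(D,k)$. Since $\min\{a,b\}+\min\{c,d\}\le\min\{a+c,b+d\}$, the two objectives compare as follows.

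**Remark 4.1.** Every partition $P$ satisfies $RI(P)\le SRI(P)$.

Let $m_k(G)$ be the least number of monochromatic edges in a $k$-coloring of $G$. The next lemma is proved in Appendix A.

**Lemma 4.2.** *For every graph $G=(U,E)$ and every $k$ with $1\le k\le|U|$,*

$$\mathrm{RCC}(D_G,k)=\mathrm{SRCC}(D_G,k)=m_k(G).$$

### 4.2. Restricted instances and approximation

We use two results of Garey, Johnson and Stockmeyer [11]. Computing the largest number of edges in a cut of a simple unweighted graph is NP-hard. Deciding whether a planar graph of maximum degree at most four has a proper 3-coloring is NP-complete.

**Corollary 4.3.** *The following statements hold for both the RCC problem and the Symmetric RCC problem, even on bipartite acyclic digraphs with unit weights.*

*(a) For every fixed $k\ge2$, the problem is NP-hard.*

*(b) For every fixed $k\ge3$, it is NP-hard to decide whether the optimal value is zero. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates the problem within any multiplicative factor.*

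*(c) For $k=3$, statement (b) remains true when the underlying graph is also planar and has maximum degree at most four.*

*Proof.* All arcs of $D_G$ go from $E$ to $U$, so $D_G$ is bipartite and acyclic. By Lemma 4.2, both optimal values vanish exactly when $G$ has a proper $k$-coloring. An algorithm with a multiplicative guarantee must return a partition of cost zero whenever one exists. This proves (b), and (a) for $k\ge3$.

A maximum cut of $G$ has $|E|-m_2(G)$ edges, which gives (a) for $k=2$.

The underlying graph of $D_G$ is $G$ with each edge subdivided once. Subdivision preserves planarity and the degree bound four, which gives (c). $\square$

Unless $\mathrm P=\mathrm{NP}$, the ranges of $k$ in (a) and in the first assertion of (b) cannot be enlarged. For $k=1$ there is only one partition. For $k=2$, testing for value zero reduces to 2-SAT, by the method used for co-clustering in [3, Section 4.1].

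Indeed, try each of the 16 assignments of signs to the four blocks. In the symmetric problem, keep only those that give the two blocks between the clusters the same sign. Use one Boolean variable per vertex to record its cluster. For each arc $(u,v)$ of nonzero weight and each block $A[S_i:S_j]$ assigned the opposite sign, impose the clause "$u\notin S_i$ or $v\notin S_j$". The optimal value is zero exactly when one of these formulas is satisfiable.

## 5. Concluding remarks

The NP-hardness of the RCC problem follows from subdividing each edge of a graph into a positive and a negative arc. On these instances, minimizing the relaxed imbalance amounts to minimizing the number of monochromatic edges. The problem is therefore hard with two clusters, and recognizing perfect relaxed balance is hard with three.

Lemma 4.2 also turns coloring and maximum cut instances with known optima into RCC instances with known optima. These could serve as tests for the methods of [2, 9, 13]. The digraphs $D_G$ are sparse, and our argument does not address complete signed digraphs with unit weights.

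## Appendix A

**Lemma 4.2.** *For every graph $G=(U,E)$ and every $k$ with $1\le k\le|U|$,*

$$\mathrm{RCC}(D_G,k)=\mathrm{SRCC}(D_G,k)=m_k(G).$$

*Proof.* Let $P=\{S_1,\dots,S_l\}$ be a partition of $U\cup E$ with $l\le k$, and color each vertex of $G$ by the index of its cluster. Let $t_{ij}$ be the number of edges $e\in E\cap S_i$ with both ends in $S_j$. Each such edge contributes its own positive arc and its own negative arc to $A[S_i:S_j]$, so this block costs at least $t_{ij}$ in (1). The numbers $t_{ij}$ count every monochromatic edge exactly once. Therefore

$$RI(P)\ge\sum_{i,j}t_{ij}\ge m_k(G).$$

Now take a $k$-coloring with $m_k(G)$ monochromatic edges, give each $e\in E$ the color of its smaller end, and let $P$ consist of the nonempty color classes. No positive arc joins different clusters, so the second sum in (2) is zero. The first sum is at most the number of negative arcs inside clusters, and there is one such arc per monochromatic edge. Hence $SRI(P)\le m_k(G)$.

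Together with Remark 4.1, these bounds give

$$m_k(G)\le\mathrm{RCC}(D_G,k)\le\mathrm{SRCC}(D_G,k)\le m_k(G).\qquad\square$$

Two ideas connected with this lemma have precedents. Attaching a new vertex to one end of an edge and requiring its separation from the other end is the device that reduces correlation clustering to multicut in [6]. To our recollection, the hardness proof in [14] also starts from maximum cut, as our case $k=2$ does.
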